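# A Short Proof of the Oracle Width Bound for Debiased Conformal Threshold Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Conformal Prediction with Model-Aware Debiasing* states that the conformal interval built on debiased threshold ridge regression has the oracle width up to $O_p(n^{-\eta})$. We derive this rate from one elementary lemma, which counts the observations whose absolute residual and absolute error lie on opposite sides of a fixed level. No empirical-process inequality and no uniform bound on the fitted values is needed. The theorem as printed is false, so two repairs are made. We debias before thresholding, as the original proof does, and we state a condition on the thresholded signal that the original proof uses tacitly. Counterexamples show that neither repair can be omitted. The same argument gives convergence to the oracle band at rate $n^{-\eta}$.

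## 1 Introduction

Conformal prediction guarantees coverage for any symmetric fitting rule, but the width of its intervals depends on the quality of the fit. The manuscript *Conformal Prediction with Model-Aware Debiasing*, cited below as [S], studies this width for a bias-corrected threshold ridge estimator. Its main result, Theorem 3, asserts that

$$\mathrm{Width}\big(\hat C^{\mathrm{Debias}}_{\mathrm{ThCRR}}(X_{n+1})\big)-2q_{1-\alpha}=O_p(n^{-\eta}). \tag{1}$$

Here $2q_{1-\alpha}$ is the oracle width, and $n^\eta$ is the order of the smallest positive singular value of the design.

The proof in [S] builds on that of its Theorem 2. It compares four distribution functions and their inverses, using four lemmas, Whittle's inequality and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Two of its steps lack justification: display (27) turns a bound on one fitted value into a simultaneous bound on all of them, and display (31) applies DKW to dependent residuals.

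Both steps can be avoided. Once the contribution of $\epsilon_i$ is removed from the $i$-th fitted value, the remainder is independent of $\epsilon_i$. The chance that fitting carries the $i$-th score across a given level is then controlled by the mean size of the fitting error. Adding these chances requires no independence between residuals, and Markov's inequality finishes the argument.

The contributions are as follows.

- We prove (1) from a single lemma, using only the Markov, Jensen and Cauchy–Schwarz inequalities. Assumption A3 of [S] and two of its exponent restrictions are not needed.

- We show that the printed statement is false, so what we prove is a corrected statement with the same rate. It concerns the estimator analyzed in the proof in [S], and it includes one further condition, B8 below. Appendix C gives the bound that holds for the estimator as printed.

- We strengthen the $o_p(1)$ conclusion of Theorem 4 of [S] to $O_p(n^{-\eta})$, and we account for the dependence of the fit on the trial response.

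### 1.1 RELATED WORKS

Threshold ridge regression was studied by Shao & Deng (2012), and its debiased form is due to Zhang & Politis (2022). The error decomposition and the selection step in Appendix B follow equation (15) and Theorem 1 of the latter paper, as does [S]. We reprove both. Condition B8 weakens two clauses of their Assumption 5 that [S] omits. Our moment bound uses the textbook Gaussian-comparison proof of Khintchine's inequality.

The oracle band comes from Lei et al. (2018), who analyze full conformal prediction under stability assumptions and with a restricted range of trial responses. Burnaev & Vovk (2014) find the $n^{-1/2}$ fluctuations of conformalized ridge regression in fixed dimension with Gaussian noise. Mammen (1996) and Chen & Lockhart (2001) give finer analyses of residual empirical distributions in growing dimension. Separating an error from its own fitted value is a standard leave-one-out device. Our point is that its first-moment form already yields (1).

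Wu et al. (accepted) appears to be the journal version of [S], and it states Assumption B1 as a lower bound on a singular value, as we do. We have seen only its abstract and opening assumptions. Our comparisons and counterexamples therefore concern [S] alone.

### 1.2 ORGANIZATION

Section 2 fixes the model and the conformal construction. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The lemma is proved in Appendix A and the theorems in Appendix B. Appendix C treats thresholding before debiasing.

## 2 PRELIMINARIES

### 2.1 NOTATION

Put $N=n+1$. We work in the linear model

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,$$

where $\mathbf X$ is $N\times p$ with rows $X_1,\dots,X_N$, and the last response $Y_N$ is to be predicted. The dimension $p$, the vector $\boldsymbol\beta$ and the law of $X_i$ may vary with $n$. The error law and the level $\alpha\in(0,1)$ are fixed. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

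**A1** The pairs $(X_i,Y_i)$, $1\le i\le N$, are i.i.d.

**A2** The error $\epsilon_i$ is independent of $X_i$ and has a symmetric density that is nonincreasing on $(0,\infty)$.

Let $F$ be the distribution function of $|\epsilon_1|$, and let $q=q_{1-\alpha}$ solve $F(q)=1-\alpha$. With $\mu=X_N\boldsymbol\beta$, the oracle band at $X_N$ is $C_s^*=[\mu-q,\mu+q]$.

### 2.2 CONFORMAL PREDICTION

For a trial value $y$, fit a regression function $\hat\mu^y$ to the data with $Y_N$ replaced by $y$. Let $R_1^y,\dots,R_N^y$ be the absolute residuals of this fit. Let $T(y)$ be the $k$-th smallest of them, where $k=\lceil(1-\alpha)N\rceil$. Define

$$I(y)=\big[\hat\mu^y(X_N)-T(y),\ \hat\mu^y(X_N)+T(y)\big],\qquad \Gamma=\{y:y\in I(y)\}.$$

The set $\Gamma$ is the full conformal set. For a symmetric fitting rule, the scores at $y=Y_N$ are exchangeable, and at least $k$ of them are at most $T(Y_N)$. Hence $P(Y_N\in\Gamma)\ge k/N\ge1-\alpha$.

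The band displayed before Theorem 3 of [S] is $I(y)$, and the proof there evaluates it at $y=Y_N$. The width in (1) is thus $2T(Y_N)$. Theorem 2 below also covers other trial values and the set $\Gamma$.

## 3 EFFICIENCY OF DEBIASED CONFORMAL THRESHOLD RIDGE REGRESSION

Let $\mathbf X=\mathbf P\boldsymbol\Lambda\mathbf Q^\top$ be a thin singular value decomposition, with smallest positive singular value $\lambda_r$. Put $\boldsymbol\theta=\mathbf Q\mathbf Q^\top\boldsymbol\beta$, so that $\mathbf X\boldsymbol\theta=\mathbf X\boldsymbol\beta$. For a ridge parameter $h_n>0$, set

$$\mathbf S=h_n\mathbf Q(\boldsymbol\Lambda^2+h_n\mathbf I)^{-1}\mathbf Q^\top,\qquad \mathbf G_0=(\mathbf X^\top\mathbf X+h_n\mathbf I)^{-1}\mathbf X^\top,\qquad \mathbf G=(\mathbf I+\mathbf S)\mathbf G_0 .$$

The ridge estimator is $\hat{\boldsymbol\theta}=\mathbf G_0\mathbf y$, and its debiased version is $\tilde{\boldsymbol\theta}=\mathbf G\mathbf y$. Given a threshold $a_n$, the fitted function is

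$$\hat\mu(x)=\sum_{j\in\widehat{\mathcal M}}x_j\tilde\theta_j,\qquad \widehat{\mathcal M}=\{j:|\tilde\theta_j|>a_n\}. \tag{2}$$

This is the estimator of Zhang & Politis (2022). The proof in [S] works with the same order of operations, since its display (25) is the expansion of $\mathbf G\mathbf y-\boldsymbol\theta$. Display (9) of [S] instead thresholds first, and for that order (1) fails (Example 2).

Let $\mathcal M=\{j:|\theta_j|>a_n\}$, and let $\mathbf D$ be the diagonal projection onto the coordinates in $\mathcal M$. The following assumptions are those of [S]. Conditions on the random design are understood to hold, with fixed constants, with probability tending to one.

**B1** $\lambda_r\ge cn^\eta$, where $c>0$ and $0<\eta\le1$.

**B2** $\|\boldsymbol\theta\|=O(n^{\alpha_\theta})$.

**B3** $E\epsilon_1^m<\infty$ for an even integer $m\ge2$.

**B4** $p=O(n^{\alpha_p})$.

**B5** $h_n=O(n^{2\eta-\delta})$, where $\delta>(\eta+\alpha_\theta)/2$.

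**B6** $a_n\asymp n^{-\alpha_a}$, where $0<\alpha_a<\eta-\alpha_p/m$. For some $c_a\in(0,1)$, we have $|\theta_j|\le c_aa_n$ off $\mathcal M$ and $|\theta_j|\ge a_n/c_a$ on $\mathcal M$.

**B7** Every row of $\mathbf X\mathbf D\mathbf Q$ has squared norm at most a constant $C$.

The entries of $\mathbf X\mathbf D\mathbf Q$ are the $c_{ik}$ of [S]. That paper writes $O(\cdot)$ in B1 and B6 and calls $\lambda_r$ an eigenvalue. Its displays (14) and (16) use the lower bounds and the singular value stated here. We have dropped its Assumption A3 and its restrictions $\alpha_\theta<4\eta$ and $\alpha_\theta-\eta<\delta$.

None of these assumptions controls the signal removed by thresholding, whose size is

$$\tau_n=N^{-1/2}\|\mathbf X(\mathbf I-\mathbf D)\boldsymbol\theta\| .$$

Display (17) of [S] treats this signal as zero, and the last step of its proof discards an $n^{-1/2}$ term. The next condition accounts for both.

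**B8** (i) $\tau_n=O_p(n^{-\eta})$. (ii) Either $\eta\le1/2$, or $\mathcal M\ne\emptyset$ with probability tending to one.

For instance, B8 holds whenever $\boldsymbol\theta$ is nonzero and vanishes off $\mathcal M$.

**Theorem 1.** *Assume A1–A2 and B1–B7, and use the fit (2). If $\tau_n=O_p(t_n)$ for some numbers $t_n\to0$, then*

$$2T(Y_N)-2q=O_p\big(n^{-\eta}+n^{-1/2}+t_n\big). \tag{3}$$

*If B8 holds, then $2T(Y_N)-2q=O_p(n^{-\eta})$, which is (1).*

The next result locates the band as well as its width. By B6 we have $a_nn^\eta\to\infty$. Fix any $L_n\to\infty$ with $L_n=o(a_nn^\eta)$, and let $\mathcal Y_n=[\mu-L_n,\mu+L_n]$ be the range of trial values.

**Theorem 2.** *Assume A1–A2 and B1–B8, and use the fit (2).*

*(a) If $y_n-\mu=O_p(1)$, as is the case for $y_n=Y_N$, then the endpoints of $I(y_n)$ are $\mu\pm q+O_p(n^{-\eta})$.*

*(b) The symmetric difference $(\Gamma\cap\mathcal Y_n)\,\triangle\,C_s^*$ has Lebesgue measure $O_p(n^{-\eta})$.*

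## 4 COUNTEREXAMPLES

Throughout this section the errors are standard normal, $h_n=1$, $a_n=n^{-1/4}$, $\alpha_\theta=1$, $\delta=2\eta$, $m=16$ and $c_a=1/2$. Each example satisfies A1–A2 and B1–B7, together with the conditions of [S] that we dropped.

The first two examples share a design. Let $B_i$ be i.i.d. Bernoulli$(1/2)$ variables and let $X_i=(1,nB_i)$. Then $\mathbf X=\mathbf U\mathbf V$, where $\mathbf U$ has rows $(1,B_i)$ and $\mathbf V=\mathrm{diag}(1,n)$. The law of large numbers gives $\lambda_r^2\asymp n$ and

$$n\mathbf V\mathbf S\mathbf V\to_p\begin{pmatrix}2&-2\\-2&4\end{pmatrix}.$$

Since $\mathbf U^\top\boldsymbol\epsilon=O_p(\sqrt n)$, it follows that

$$\mathbf V\hat{\boldsymbol\theta}=\mathbf V\boldsymbol\beta-\mathbf V\mathbf S\boldsymbol\beta+o_p(1),\qquad \mathbf V\mathbf S=O_p(n^{-1}),\qquad n\mathbf V\mathbf S\mathbf e_1\to_p(2,-2)^\top .$$

We take $\eta=1/2$. Taking $\eta=1$ instead satisfies the literal eigenvalue wording of B1 in [S], so these two examples apply under either reading. In both, $\mathcal M=\{1\}$ and B7 holds with $C=1$.

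**Example 1 (B8(i) cannot be omitted).** Let $\boldsymbol\beta=(1,2/n)^\top$. Then $\mathbf V\hat{\boldsymbol\theta}\to_p(1,2)^\top$, and the debiasing correction is $o_p(1)$ on this scale. In either order of operations the second coordinate is thresholded, so the residuals are $\epsilon_i+2B_i+o_p(1)$ uniformly in $i$.

The width therefore tends to twice the $(1-\alpha)$-quantile of $|\epsilon_1+2B_1|$. This limit exceeds $2q$, because $P(|\epsilon_1+2|\le t)<P(|\epsilon_1|\le t)$ for all $t>0$. Under the printed assumptions, the width need not even converge to the oracle width.

**Example 2 (the order of operations matters).** Let $\boldsymbol\beta=(n,0)^\top$, so that $\tau_n=0$ and B8 holds. Now $\mathbf V\hat{\boldsymbol\theta}=(n-2,2)^\top+o_p(1)$. Thresholding first gives $\hat{\boldsymbol\theta}^*=(n-2+o_p(1),0)^\top$. Debiasing afterwards gives $\mathbf V(\mathbf I+\mathbf S)\hat{\boldsymbol\theta}^*=(n,-2)^\top+o_p(1)$. The residuals are again $\epsilon_i+2B_i+o_p(1)$, so (1) fails for display (9) of [S].

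**Example 3 (B8(ii) cannot be omitted).** Let $p=1$, $X_i=\sqrt n$, $\beta=0$ and $\eta=1$. The estimate is $O_p(n^{-1})$, so it is thresholded to zero with probability tending to one. On that event $T(Y_N)$ is a sample quantile of the $|\epsilon_i|$. By the central limit theorem for sample quantiles, $\sqrt n\,(T(Y_N)-q)$ has a nondegenerate normal limit. The error is therefore not $O_p(n^{-1})$.

**Example 4 (Theorem 2(b) needs a trial range).** Let $p=n^3$, $\boldsymbol\beta=0$ and $X_i=\sqrt n\,\mathbf e_{J_i}^\top$, with $J_i$ uniform on $\{1,\dots,p\}$. With probability tending to one the $J_i$ are distinct, and B1–B8 hold with $\eta=1/2$. Coordinate $J_i$ of the debiased estimator then equals $(1-N^{-2})/\sqrt n$ times the $i$-th response.

With probability tending to one, only coordinate $J_N$ survives thresholding, simultaneously for all $y\in[n,2n]$. Then $R_i^y=|\epsilon_i|$ for $i\le n$, while $R_N^y=y/N^2\le2/n$. Hence $P([n,2n]\subset\Gamma)\to1$.

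## 5 CONCLUSION

Once thresholding selects the right coordinates, the estimator is a linear smoother. A first-moment count then bounds the error in the conformal width by the root mean square bias and noise of the fitted values, plus $n^{-1/2}$. This gives the rate claimed in [S], provided that debiasing precedes thresholding and B8 holds. The counting lemma does not use the ridge structure, so it applies to other linear smoothers as well.

## REFERENCES

[S] *Conformal Prediction with Model-Aware Debiasing.* Manuscript.

E. Burnaev and V. Vovk. Efficiency of conformalized ridge regression. *Conference on Learning Theory*, 2014. arXiv:1404.2083.

G. Chen and R. A. Lockhart. Weak convergence of the empirical process of residuals in linear models with many parameters. *Annals of Statistics*, 29:748–762, 2001.

J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113:1094–1111, 2018.

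E. Mammen. Empirical process of residuals for high-dimensional linear models. *Annals of Statistics*, 24:307–335, 1996.

J. Shao and X. Deng. Estimation in high-dimensional linear models with deterministic design matrices. *Annals of Statistics*, 40:812–831, 2012.

J. Wu, P. Shang, Y. Tang, L. Kong, B. Jiang and L. Kong. Efficient prediction intervals via debiased conformal threshold ridge regression. *Statistica Sinica*, accepted. doi:10.5705/ss.202025.0383.

Y. Zhang and D. N. Politis. Ridge regression revisited: debiasing, thresholding and bootstrap. *Annals of Statistics*, 50:1401–1422, 2022. Numbering follows arXiv:2009.08071.

## A LEMMA AND PROOF

**Lemma 1.** *Let $\epsilon_1,\dots,\epsilon_N$ be i.i.d., with a fixed density as in A2 and finite variance $\sigma^2$. Let the pair $(\mathbf b,\mathbf H)\in\mathbb R^N\times\mathbb R^{N\times N}$ be independent of $\boldsymbol\epsilon$, and put*

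$$R_i=|\epsilon_i-b_i-(\mathbf H\boldsymbol\epsilon)_i|,\qquad \rho=\frac{1+\|\mathbf b\|+\|\mathbf H\|_F}{\sqrt N}.$$

*Suppose that $\rho=O_p(v_n)$ with $v_n\to0$, and that $|l-(1-\alpha)N|\le2$. Then the $l$-th smallest score satisfies $R_{(l)}-q=O_p(v_n)$.*

*Proof.* Condition on $(\mathbf b,\mathbf H)$. For $t>0$ and $u\ge0$,

$$P\big(\big||\epsilon_i|-t\big|\le u\big)\le 2u/t. \tag{4}$$

This is trivial for $u\ge t$. For $u<t$ it follows from $F(t-u)\ge\frac{t-u}{t+u}F(t+u)$, which holds because $F$ is concave on $[0,\infty)$ and $F(0)=0$.

*Crossing a level.* The variable $Z_i=b_i+\sum_{j\ne i}H_{ij}\epsilon_j$ is independent of $\epsilon_i$. It satisfies $E|Z_i|\le|b_i|+\sigma\|H_i\|$, where $H_i$ is the $i$-th row of $\mathbf H$. If exactly one of $R_i$ and $|\epsilon_i|$ is at most $t$, then $d_i=\big||\epsilon_i|-t\big|$ satisfies

$$d_i\le|H_{ii}\epsilon_i+Z_i|\le|H_{ii}|(d_i+t)+|Z_i| .$$

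When $|H_{ii}|\le1/2$, this forces $d_i\le2t|H_{ii}|+2|Z_i|$. Applying (4) given $Z_i$, we obtain

$$P\big(\mathbf 1\{R_i\le t\}\ne\mathbf 1\{|\epsilon_i|\le t\}\big)\le4|H_{ii}|+4E|Z_i|/t .$$

The same bound is trivial when $|H_{ii}|>1/2$.

Let $\hat F(t)=N^{-1}\sum_i\mathbf 1\{R_i\le t\}$. Average the last bound over $i$ and apply Cauchy–Schwarz. Since $N^{-1}\sum_i\mathbf 1\{|\epsilon_i|\le t\}$ has mean $F(t)$ and variance at most $1/N$, we get

$$E|\hat F(t)-F(t)|\le K\rho\qquad\text{for every }t\ge q/2, \tag{5}$$

where $K$ depends only on $q$ and $\sigma$.

*Passing to the quantile.* Choose $s_0\in(0,q/2]$ with $F(q+s_0)<1$. The density of $|\epsilon_1|$ is nonincreasing and has mass beyond $q+s_0$, so it is at least some $r_0>0$ on $(0,q+s_0]$.

Let $0<s\le s_0$. If $R_{(l)}>q+s$, then $\hat F(q+s)<l/N$, whereas $F(q+s)\ge1-\alpha+r_0s$. If $R_{(l)}<q-s$, then $\hat F(q-s)\ge l/N$, whereas $F(q-s)\le1-\alpha-r_0s$. In both cases,

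$$r_0s\le|\hat F-F|(q+s)+|\hat F-F|(q-s)+2/N .$$

By (5) and Markov's inequality, this event has conditional probability at most $(2K+2)\rho/(r_0s)$. Take $s=A^2v_n$ and remove the conditioning. For every fixed $A>0$ and all large $n$,

$$P\big(|R_{(l)}-q|>A^2v_n\big)\le P(\rho>Av_n)+\frac{2K+2}{r_0A}.$$

Letting $n\to\infty$ and then $A\to\infty$ proves the claim. $\square$

## B PROOFS OF THEOREMS

Bounds written with $O(\cdot)$ hold on the event where the design conditions are met.

*Proof of Theorem 1.* Since $\mathbf G\mathbf X=(\mathbf I+\mathbf S)(\mathbf Q\mathbf Q^\top-\mathbf S)=\mathbf Q\mathbf Q^\top-\mathbf S^2$, we have

$$\tilde{\boldsymbol\theta}-\boldsymbol\theta=-\mathbf S^2\boldsymbol\theta+\mathbf G\boldsymbol\epsilon. \tag{6}$$

Also $\|\mathbf S\|\le\min(1,h_n/\lambda_r^2)$ and $\|\mathbf G_0\|\le1/\lambda_r$. Hence B1, B2 and B5 give

$$\|\mathbf G\|=O(n^{-\eta}),\qquad \|\mathbf S\|^2\|\boldsymbol\theta\|=O(n^{\alpha_\theta-2\delta})=O(n^{-\eta}). \tag{7}$$

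*Selection.* For a fixed vector $\mathbf w$ and a standard normal vector $\mathbf g$,

$$E(\mathbf w^\top\boldsymbol\epsilon)^m\le E\epsilon_1^m\cdot E(\mathbf w^\top\mathbf g)^m=(m-1)!!\,E\epsilon_1^m\,\|\mathbf w\|^m .$$

To see this, expand both powers. Monomials with an odd exponent have mean zero. Every other monomial has a nonnegative coefficient, and its mean is at most $E\epsilon_1^m$ for $\boldsymbol\epsilon$ and at least $1$ for $\mathbf g$, by Jensen's inequality.

Summing over the $p$ rows of $\mathbf G$ gives $E(\|\mathbf G\boldsymbol\epsilon\|_\infty^m\mid\mathbf X)=O(pn^{-m\eta})$. Together with (6), (7), B4 and B6, this yields

$$\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|_\infty=O_p(n^{\alpha_p/m-\eta})=o_p(a_n). \tag{8}$$

By B6, every $|\theta_j|$ is at distance at least $(1-c_a)a_n$ from $a_n$. Therefore $P(\widehat{\mathcal M}=\mathcal M)\to1$.

*Width.* When $\widehat{\mathcal M}=\mathcal M$, the residual vector is $\mathbf y-\mathbf X\mathbf D\tilde{\boldsymbol\theta}$. By (6) it equals $\boldsymbol\epsilon-\mathbf b-\mathbf H\boldsymbol\epsilon$, where

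$$\mathbf b=-\mathbf X(\mathbf I-\mathbf D)\boldsymbol\theta-\mathbf X\mathbf D\mathbf S^2\boldsymbol\theta,\qquad \mathbf H=\mathbf X\mathbf D\mathbf G .$$

These are functions of $\mathbf X$ alone, so they are independent of $\boldsymbol\epsilon$. We have $\mathbf S=\mathbf Q\mathbf Q^\top\mathbf S$ and $\mathbf G=\mathbf Q\mathbf Q^\top\mathbf G$, and B7 gives $\|\mathbf X\mathbf D\mathbf Q\|_F\le\sqrt{CN}$. Thus

$$\rho\le N^{-1/2}+\tau_n+\sqrt C\big(\|\mathbf S^2\boldsymbol\theta\|+\|\mathbf G\|\big)=O_p(n^{-1/2}+t_n+n^{-\eta}).$$

Lemma 1 bounds $R_{(k)}-q$ at this rate. Since $T(Y_N)=R_{(k)}$ with probability tending to one, (3) follows.

*The rate under B8.* It remains to check that B8 implies $\eta\le1/2$. If $\mathcal M\ne\emptyset$, then $\|\boldsymbol\theta\|>a_n$. As $\boldsymbol\theta=\mathbf Q\mathbf Q^\top\boldsymbol\theta$, we get

$$cn^\eta\le\lambda_r\le\frac{\|\mathbf X\boldsymbol\theta\|}{\|\boldsymbol\theta\|}\le\|\mathbf X\mathbf D\mathbf Q\|_F+\frac{\sqrt N\,\tau_n}{a_n}=O_p(\sqrt n).$$

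So $\eta\le1/2$ under either alternative in B8(ii), and (3) with $t_n=n^{-\eta}$ gives (1). $\square$

*Proof of Theorem 2.* Keep $\mathbf b$, $\mathbf H$ and $R_i$ as above. By B7 and (7), every row of $\mathbf H$ has norm at most some deterministic $\kappa=O(n^{-\eta})$.

Replacing $Y_N$ by $y$ adds $(y-Y_N)\mathbf G\mathbf e_N$ to $\tilde{\boldsymbol\theta}$. This is $o_p(a_n)$ uniformly over $y\in\mathcal Y_n$. By (8), with probability tending to one the selected set is $\mathcal M$ for all such $y$. On that event,

$$\hat\mu^y(X_i)=X_i\boldsymbol\beta+b_i+(\mathbf H\boldsymbol\epsilon)_i+H_{iN}(y-Y_N).$$

Hence $|R_i^y-R_i|\le\kappa|y-Y_N|$ for $i\le n$. The one remaining score changes any rank by at most one, so

$$R_{(k-1)}-\kappa|y-Y_N|\le T(y)\le R_{(k+1)}+\kappa|y-Y_N| .$$

Lemma 1 gives $R_{(k\pm1)}=q+O_p(n^{-\eta})$.

For the center, $(\mathbf H\boldsymbol\epsilon)_N=O_p(n^{-\eta})$, because it has conditional mean zero and conditional variance at most $\sigma^2\kappa^2$. The coordinates of $\mathbf b$ are exchangeable, since permuting the rows of $\mathbf X$ leaves $\boldsymbol\theta$, $\mathbf D$ and $\mathbf S$ unchanged. Therefore $P(|b_N|>A\|\mathbf b\|/\sqrt N)\le A^{-2}$, and so $b_N=O_p(n^{-\eta})$.

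Finally, $|y-Y_N|\le|y-\mu|+|\epsilon_N|$. We conclude that there is a $\xi=O_p(n^{-\eta})$, not depending on $y$, such that with probability tending to one

$$|\hat\mu^y(X_N)-\mu|+|T(y)-q|\le\xi+2\kappa|y-\mu|\qquad\text{for all }y\in\mathcal Y_n. \tag{9}$$

Taking $y=y_n$ proves (a). For (b), recall that $y\in\Gamma$ means $|y-\hat\mu^y(X_N)|\le T(y)$. By (9), for large $n$,

$$\Big\{y:|y-\mu|\le\frac{q-\xi}{1+2\kappa}\Big\}\subset\Gamma\cap\mathcal Y_n\subset\Big\{y:|y-\mu|\le\frac{q+\xi}{1-2\kappa}\Big\}.$$

Both radii equal $q+O_p(n^{-\eta})$. $\square$

## C ADDITIONAL RESULTS

Display (9) of [S] uses the fit $x\mapsto x(\mathbf I+\mathbf S)\hat{\boldsymbol\theta}^*$, where $\hat{\boldsymbol\theta}^*$ is the ridge estimator thresholded at $a_n$. Lemma 1 applies to this fit too, with two changes. Selection now relies on the uncorrected bias being below the threshold, which display (15) of [S] presupposes. In addition, a first-order bias can remain when $\mathbf D$ and $\mathbf S$ do not commute.

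**Proposition 1.** *Assume A1–A2, B1–B7 and $\delta>\alpha_\theta+\alpha_a$. Suppose that, for some $t_n\to0$,*

$$N^{-1/2}\|\mathbf X(\mathbf I-\mathbf D+\mathbf D\mathbf S-\mathbf S\mathbf D)\boldsymbol\theta\|=O_p(t_n).$$

*Then (3) holds for the fit $x\mapsto x(\mathbf I+\mathbf S)\hat{\boldsymbol\theta}^*$.*

*Proof.* We have $\hat{\boldsymbol\theta}-\boldsymbol\theta=-\mathbf S\boldsymbol\theta+\mathbf G_0\boldsymbol\epsilon$ and $\|\mathbf S\boldsymbol\theta\|=O(n^{\alpha_\theta-\delta})=o(a_n)$. The selection step of Appendix B, with $\mathbf G_0$ in place of $\mathbf G$, shows that $\hat{\boldsymbol\theta}^*=\mathbf D\hat{\boldsymbol\theta}$ with probability tending to one. The residual vector is then $\boldsymbol\epsilon-\mathbf b-\mathbf H\boldsymbol\epsilon$, where

$$\mathbf b=-\mathbf X(\mathbf I-\mathbf D+\mathbf D\mathbf S-\mathbf S\mathbf D)\boldsymbol\theta-\mathbf X\mathbf S\mathbf D\mathbf S\boldsymbol\theta,\qquad \mathbf H=\mathbf X(\mathbf I+\mathbf S)\mathbf D\mathbf G_0 .$$

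Now $\mathbf X\mathbf S=\mathbf S'\mathbf X$, where $\mathbf S'=h_n\mathbf P(\boldsymbol\Lambda^2+h_n\mathbf I)^{-1}\mathbf P^\top$ has the same norm as $\mathbf S$. Hence B7 gives

$$\|\mathbf X\mathbf S\mathbf D\mathbf S\boldsymbol\theta\|\le\sqrt{CN}\,\|\mathbf S\|^2\|\boldsymbol\theta\|,\qquad \|\mathbf H\|_F\le2\sqrt{CN}/\lambda_r .$$

By (7) and B1, $\rho=O_p(n^{-\eta}+n^{-1/2}+t_n)$, and Lemma 1 completes the proof. $\square$
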